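\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Learnability of Deep Random ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das, Gollapudi, Kumar and Panigrahy proved that random sign networks become exponentially hard for statistical query algorithms as they get deeper. They conjectured that the decay of correlations behind this result also holds for normalized ReLU networks. We disprove the conjecture, and we turn its failure into a learning algorithm. For width $n$ and any depth up to $n^{1/6}$, the algorithm recovers every hidden layer exactly, in quasi-polynomial time, from statistical queries to the one-bit output on Gaussian inputs. It assumes that the Gaussian weights are quantized on public, randomly shifted grids. Under the same assumption, sign networks remain exponentially hard.
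\end{abstract}

\section{Introduction}

A deep random network with centered activations scrambles its input. Nearby inputs are driven apart at an exponential rate, and soon any two of them look orthogonal. It is natural to expect that such a teacher cannot be learned. Das, Gollapudi, Kumar and Panigrahy~\cite{DGKP} confirmed this for the sign activation: at depth $h$, the expected cosine between the images of two inputs is $e^{-\Omega(h)}$, and this forces an $e^{\Omega(h)}$ lower bound in the statistical query (SQ) model.

They then considered the ReLU, shifted and scaled to have mean $0$ and variance $1$ on a standard Gaussian. They showed that it also pushes inputs apart, observed that trained students fail on deep ReLU teachers, and conjectured the same exponential decay, from which the same hardness would follow. Agarwal, Awasthi and Kale~\cite{AAK} proved the decay at infinite width. They also proved the lower bound for networks in which every layer is rescaled to unit length, a step that they introduce for technical reasons.

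Without that step the picture is very different. In Section~\ref{sec:leak} we show the following.
\begin{quote}
The conjecture is false. At width $n$ and every depth $h\le n^{1/6}$, two inputs with cosine $c_0\geq0$ have images with expected cosine $\Omega(c_0/n)$.
\end{quote}
A correlation of order $1/n$ might appear harmless. Our main result, in Section~\ref{sec:learn}, is that the effect behind it gives away the whole network.
\begin{quote}
A random normalized ReLU network of depth up to $n^{1/6}$, with quantized weights, can be learned to any inverse-polynomial error in time $\exp(\polylog\, n)$ from one-bit labels on Gaussian inputs. All hidden layers are recovered exactly, using only statistical queries.
\end{quote}

Quantized has a specific meaning here. The weights are exactly i.i.d.\ standard Gaussians, and the learner is told each one modulo $\eta=1/\polylog\, n$. Thus every weight lies on a known, randomly shifted grid, and its sign and leading $\Theta(\log\log n)$ bits are secret. This is a real assumption, and we do not know how to remove it. We use it to recognize correct estimates and to round them, since the network amplifies any remaining error exponentially. It does not make deep networks easy by itself: in Section~\ref{sec:sign} we show that the lower bound for sign networks survives it. The disproof of the conjecture does not use the assumption. Neither does Corollary~\ref{cor:list}, which finds a quasi-polynomial list containing approximations to all first-layer neurons.

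The proof starts from the fact that the network forgets the \emph{direction} of an activation vector but remembers its \emph{length}. For the normalized ReLU, the map that sends one layer's squared length to the next has derivative exactly $1$ at its fixed point. A single neuron moves the normalized squared length by about $1/n$, and this change reaches the output undiminished from any depth. To use such a weak signal we need three more steps. First, averages of the output are nearly low-degree polynomials in \emph{all} the weights, with a degree that does not grow with the depth. This lets us pass from a signal in expectation to a signal for every neuron. Second, the kinks of a layer that we already know let us measure high derivatives of the unknown layers above it. Third, along suitable random directions, such a derivative is dominated by a single neuron, whose weights can then be read off.

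\paragraph{Related work.}
Daniely, Srebro and Vardi~\cite{DSV} learn random networks of constant depth to constant accuracy in polynomial time, under any input distribution on the sphere. For the ReLU, the exponent of their running time is polynomial in the inverse error and doubly exponential in the depth. The algorithm of Chen, Klivans and Meka~\cite{CKM} is exponential in the number of neurons. Other positive results concern sparse generative networks~\cite{ABGM}, the lowest layer under high thresholds~\cite{GP}, or hierarchical models~\cite{Daniely,RDKL}. We know of no earlier algorithm that learns a fully connected, decorrelating random network of polynomial depth from one-bit labels in time $e^{o(h)}$, with or without quantization.

The length and correlation maps are from~\cite{Poole,DFS}. Dunbar and Aaronson~\cite{DA} show that centered activations give nearly independent outputs up to a finite-width term of order $1/n$, and remark that this term may obstruct exponentially small dependence. Kinks are the basis of extraction attacks that choose their inputs~\cite{CJM}, and quantization is known to help these attacks reach deeper layers~\cite{Quant}. Our learner cannot choose inputs. Its way of measuring a derivative at a kink is the regression kink design of econometrics~\cite{CLPW}. Reading weights from averaged derivative tensors is an idea used for shallow networks in~\cite{JSA}.

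\section{Background and notation}
\label{sec:prelim}

For $x,y\in\R^n$, let $q(x)=\|x\|^2/n$ and $c(x,y)=x\cdot y/(\|x\|\|y\|)$. Scalar functions act on vectors coordinatewise, $t_+=\max(t,0)$, and $\one$ is the all-ones vector. As in~\cite[Section~5]{DGKP}, the activation is
\[
\sigma(t)=\frac{t_+-m}{s},\qquad m=\frac1{\sqrt{2\pi}},\qquad s^2=\frac12-m^2 .
\]
On input $x^{(0)}$ the network computes
\[
z^{(l)}=W^{(l)}x^{(l-1)}/\sqrt n,\qquad x^{(l)}=\sigma(z^{(l)})\quad(1\le l\le h),\qquad f(x^{(0)})=\sgn(v\cdot x^{(h)}).
\]
The $n\times n$ matrices $W^{(l)}$ and the row vector $v=W^{(h+1)}$ have independent $\mathcal N(0,1)$ entries. Let $G_l(z)$ be the output when $z^{(l)}$ is set to $z$, and let $G_{h+1}=\sgn$. We view $G_l(z)$ as a vector in the $L^2$ space of the weights above layer $l$.

Fix a constant $\lambda\ge1$ and put $\eta=(\log n)^{-\lambda}$. The \emph{residues} are the weights modulo $\eta$. A \emph{correlation query} returns $E_x[f(x)g(x)]$ within a stated tolerance, where $|g|\le1$ and $x\sim\mathcal N(0,I_n)$. Running time counts arithmetic operations on reals.

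Throughout, $n$ is large, $1\le h\le n^{1/6}$, and $\Delta=n^{-3/8}$. Hence $h^2\Delta\le n^{-1/24}$ and $(h\Delta)^2=o(\Delta)$. A quantity is \emph{negligible} if it is $\exp(-\Omega(n^{1/4}))$. It stays negligible when multiplied by $\exp(o(n^{1/4}))$.

Let $H_\alpha$ be the orthonormal Hermite polynomials; see~\cite{OD} for their basic properties and for hypercontractivity. The degree-$d$ part of a function of Gaussians always refers to this basis. For a bounded function $G$ with values in a Hilbert space and a standard Gaussian vector $g$, write
\[
G(\sqrt q\,g)=\sum_\alpha G_\alpha(q)H_\alpha(g),\qquad G^\tau(z)=E_g[G(z+\tau g)].
\]

\begin{lemma}\label{lem:hermite}
Let $W$ be a standard Gaussian matrix, let $x,x'\neq0$, and suppose that $\tau>0$ or $\beta=0$. Put $q=q(x)+\tau^2$, $q'=q(x')+\tau^2$ and $c=x\cdot x'/(n\sqrt{qq'})$. As functions of $W$, the degree-$d$ parts of $\partial^\beta G^\tau(Wx/\sqrt n)$ and $\partial^\beta G^\tau(Wx'/\sqrt n)$ have inner product
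\[
(qq')^{-|\beta|/2}\,c^d\sum_{|\alpha|=d}\frac{(\alpha+\beta)!}{\alpha!}\,\langle G_{\alpha+\beta}(q),G_{\alpha+\beta}(q')\rangle .
\]
\end{lemma}
\begin{proof}
The Gaussian noise operator is diagonal in the Hermite basis, and $H_k'=\sqrt kH_{k-1}$. So, with $u=Wx/\|x\|$,
\begin{equation}\label{eq:expand}
\partial^\beta G^\tau(Wx/\sqrt n)=q^{-|\beta|/2}\sum_\alpha\Big(\frac{q(x)}{q}\Big)^{|\alpha|/2}\sqrt{\frac{(\alpha+\beta)!}{\alpha!}}\;G_{\alpha+\beta}(q)H_\alpha(u).
\end{equation}
Here $H_\alpha(u)$ has pure degree $|\alpha|$ in $W$, and $E[H_\alpha(u)H_{\alpha'}(u')]=c(x,x')^{|\alpha|}1_{\alpha=\alpha'}$.
\end{proof}

We also need a finite-width form of the repulsion property of~\cite{DGKP}.

\begin{lemma}\label{lem:step}
Let $q,q'=1+O(h\Delta)$ and $|c|\le1/5$. Let $(g_i,g_i')$, $i\le n$, be independent pairs of standard Gaussians with correlation $c$, and put $x=\sigma(\sqrt q\,g)$, $x'=\sigma(\sqrt{q'}g')$. Except with negligible probability,
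\[
|q(x)-q|\le\Delta,\qquad |q(x')-q'|\le\Delta,\qquad |c(x,x')|\le0.8|c|+\Delta .
\]
This remains true if $\polylog\,n$ of the pairs have another correlation or are set to zero.
\end{lemma}
\begin{proof}
We have $\sigma(\sqrt q\,t)=\sqrt q\,\sigma(t)+(m/s)(\sqrt q-1)$. Therefore $E[x_i^2]=q+o(\Delta)$ and $E[x_ix_i']=\sqrt{qq'}\sum_{k\ge1}\hat\sigma_k^2c^k+o(\Delta)$, where $\hat\sigma_k$ are the Hermite coefficients of $\sigma$. Since $\sum_k\hat\sigma_k^2=1$ and $\hat\sigma_1^2=\pi/(2\pi-2)<0.734$, the series is at most $0.79|c|$ in absolute value. By Bernstein's inequality, the averages of $x_i^2$, $x_i'^2$ and $x_ix_i'$ are within $\Delta/2$ of their means except with probability $e^{-\Omega(n\Delta^2)}$. The exceptional pairs change these means by $o(\Delta)$.
\end{proof}

\begin{definition}
A pair $x,x'$ is \emph{regular} if $q(x)$ and $q(x')$ are within $(h+1)\Delta$ of $1$ and $|c(x,x')|\le5\Delta$. A probability measure on $\R^n$ is \emph{regular} if two independent samples form a regular pair except with negligible probability.
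\end{definition}

By Lemma~\ref{lem:step} and induction, the images of two independent Gaussian inputs at any layer form a regular pair, except with negligible probability over the inputs and weights. The same holds if $\polylog\,n$ pre-activations of that layer are set to zero.

\section{A leakage property}
\label{sec:leak}

In this section we show that every neuron, at any depth, has a noticeable effect on the output. We first do so in expectation, by testing against the standard Gaussian $\xi=v\cdot\one/\sqrt n$.

\begin{lemma}\label{lem:leak}
Let $1\le l\le h$, $j\le n$ and $q=1+O(h\Delta)$. Let $k=1$, or let $k\ge4$ be even. Then
\[
E[\xi\,G_{l,ke_j}(q)]=\frac{\kappa_{l,k}+O(n^{-1/24})}{n},
\]
where $\kappa_{l,k}$ does not depend on $q$ and $|\kappa_{l,k}|=\Theta(k^{-5/4})$.
\end{lemma}
\begin{proof}
For fixed $x$ we have $E_v[\xi\,\sgn(v\cdot x)]=\sqrt{2/\pi}\,c(\one,x)$. The trajectory of a single input can be generated as $x^{(i)}=\sigma(\sqrt{q_{i-1}}\,g^{(i)})$ and $q_i=q(x^{(i)})$, where $q_{l-1}=q$ and $g^{(l)},\dots,g^{(h)}$ are independent standard Gaussian vectors. With $t=g^{(l)}_j$, the quantity to be estimated is $\sqrt{2/\pi}\,E[c(\one,x^{(h)})H_k(t)]$.

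Let $P_i$ and $Q_i$ be the averages of the coordinates of $g^{(i)}_+$ and $(g^{(i)}_+)^2$. Except with negligible probability, $|t|\le n^{1/8}$, and $|P_i-m|\le\Delta$ and $|Q_i-1/2|\le\Delta$ for all $i$. Assume this. The map $q_{i-1}\mapsto q_i$ is
\[
u\mapsto\frac{Q_iu-2mP_i\sqrt u+m^2}{s^2}.
\]
For $u=1+O(h\Delta)$, it moves $u$ by $O(\Delta)$, and its derivative is
\[
\frac{Q_i-mP_i/\sqrt u}{s^2}=1+O(h\Delta).
\]
So a composition of at most $h$ of these maps stays within $1+O(h\Delta)$ and has derivative $1+O(n^{-1/24})$. Moreover,
\[
c(\one,x^{(h)})=\frac{P_h\sqrt{q_{h-1}}-m}{s\sqrt{q_h}},
\]
and the numerator is $O(h\Delta)$. If $l<h$, the derivative of this cosine with respect to $q_l$ is therefore $m/(2s)+O(n^{-1/24})$.

Now compare with the trajectory in which $t$ is replaced by $0$. The two values of $q_l$ differ by $(\sigma(\sqrt q\,t)^2-\sigma(0)^2)/n$. So for $l<h$ the two values of $c(\one,x^{(h)})$ differ by
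\[
\frac{\psi(t)-\psi(0)+O(n^{-1/24}(1+t^2))}{n},\qquad\text{where }\psi=\frac{m}{2s}\,\sigma^2 .
\]
For $l=h$ the same holds with $\psi=\sigma$, because $P_h$ changes by $t_+/n$. The comparison trajectory is independent of $t$, and hence orthogonal to $H_k(t)$. The excluded event contributes negligibly, by Cauchy--Schwarz. This proves the estimate with $\kappa_{l,k}=\sqrt{2/\pi}\,E[\psi(t)H_k(t)]$.

For $k=1$ we have $E[t\sigma(t)]=1/(2s)$ and $E[t\sigma(t)^2]=m/s^2$. For even $k\ge4$ we have $E[t_+^2H_k(t)]=0$, since the even part of $t_+^2$ is $t^2/2$. Thus $\kappa_{l,k}$ is a nonzero constant times $E[t_+H_k(t)]$. Two integrations by parts show that this equals $\pm m(k-3)!!/\sqrt{k!}$, which has magnitude $\Theta(k^{-5/4})$.
\end{proof}

The case $k=1$ already settles the conjecture of~\cite[Section~5]{DGKP}, which asserts that $|E[c(x^{(h)},y^{(h)})]|\le e^{-\Omega(h)}$ for all non-collinear inputs.

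\begin{theorem}\label{thm:conj}
Let $h\le n^{1/6}$ and let $x,y$ be inputs of length $\sqrt n$, for instance in $\{\pm1\}^n$, with $c_0=c(x,y)\ge0$. Then both $E[f(x)f(y)]$ and $E[c(x^{(h)},y^{(h)})]$ are $\Omega(c_0/n)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:hermite} and~\ref{lem:leak},
\[
E[f(x)f(y)]=\sum_\alpha c_0^{|\alpha|}\|G_{1,\alpha}(1)\|^2\ge c_0\sum_j E[\xi\,G_{1,e_j}(1)]^2=\Omega(c_0/n).
\]
For the second claim, replace the output by $v\cdot x^{(h)}/\|x^{(h)}\|$. The left side becomes the expected cosine, and the correlations with $\xi$ are multiplied by $\sqrt{\pi/2}$.
\end{proof}

\subsection{Low degree in the weights}

A learner faces one network, so a signal in expectation is not enough. We will apply an anti-concentration inequality to all the upper weights at once, and for this we need a degree bound that does not deteriorate with $h$.

Put $\theta=6/5$ and $d_0=\lfloor n^{1/20}\rfloor$. For a function $R$ of the weights, let $R_{\mathbf d}$ be its part of degree $d_i$ in $W^{(i)}$ for every $i\geq1$, and let $R_d$ be its part of total degree $d$. Define a Hilbert norm by
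\[
\|R\|_*^2=\sum_{\mathbf d}\ \prod_{i\ge1}\theta^{\min(d_i,d_0)}\ \|R_{\mathbf d}\|^2 .
\]
Since $(h+1)d_0=o(n^{1/4})$,
\begin{equation}\label{eq:norms}
\sum_d\theta^{\min(d,d_0)}\|R_d\|^2\le\|R\|_*^2\le e^{o(n^{1/4})}\|R\|^2 .
\end{equation}
This norm is a tensor product over the layers. So Lemma~\ref{lem:hermite} holds for it, with an extra factor $\theta^{\min(d,d_0)}\le\theta^d$. In effect, weighting degrees by $\theta^d$ multiplies the cosine by $\theta$ in each layer, and the repulsion is strong enough to absorb this.

\begin{lemma}\label{lem:degree}
For $1\le l\le h$, $j\le n$ and $|q-1|\le(h+1+l)\Delta$,
\[
\sum_\alpha5^{\alpha_j-|\alpha|}\,\|G_{l,\alpha}(q)\|_*^2\le2 .
\]
\end{lemma}
\begin{proof}
Let $S_l$ be the supremum of the left side over these $j$ and $q$. Let $S_{h+1}=1$, which is the sum of the squared Hermite coefficients of $\sgn$. The left side equals $E\langle G_l(\sqrt q\,g),G_l(\sqrt q\,g')\rangle_*$, where $g_j=g'_j$ and the other coordinates have correlation $1/5$.

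Put $x=\sigma(\sqrt q\,g)$ and $x'=\sigma(\sqrt q\,g')$. By Lemma~\ref{lem:step}, except with negligible probability, $q(x)$ and $q(x')$ are in the range allowed for layer $l+1$, and $\theta|c(x,x')|\le\theta(0.16+\Delta)\le1/5$. Since $G_l(\sqrt q\,g)=G_{l+1}(W^{(l+1)}x/\sqrt n)$, Lemma~\ref{lem:hermite} then bounds the inner product by
\[
\sum_\alpha5^{-|\alpha|}\,\|G_{l+1,\alpha}(q(x))\|_*\,\|G_{l+1,\alpha}(q(x'))\|_*\le S_{l+1}.
\]
On the remaining event the inner product is at most $e^{o(n^{1/4})}$, by~\eqref{eq:norms}. So $S_l$ exceeds $S_{l+1}$ by at most a negligible amount, and the lemma follows by induction.
\end{proof}

The next lemma is in the spirit of the Carbery--Wright inequality~\cite{CW}, with geometric decay in place of bounded degree. Its proof is in the Appendix.

\begin{lemma}\label{lem:anti}
Let $2\le L\le\polylog\,n$. Let $R\neq0$ be a function of finitely many independent standard Gaussians with $\sum_d\theta^{\min(d,d_0)}\|R_d\|^2\le e^{2L}\|R\|^2<\infty$. Then, for an absolute constant $C$,
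\[
\Pr\big[\,|R|\le e^{-CL^2}\|R\|\,\big]\le2e^{-L}.
\]
\end{lemma}

\subsection{Derivatives of the averaged output}

Fix a layer $l\le h$, a neuron $j$, and a regular measure $\nu$ that does not depend on $W^{(l)},\dots,W^{(h+1)}$. Let $K$ be even, with $4\le K\le\polylog\,n$, and let $e^{-\polylog\,n}\le\tau\le1/n$. Define
\begin{equation}\label{eq:phi}
\Phi(\zeta)=\int G_l^\tau\big(W^{(l)}x/\sqrt n+\zeta\big)\,d\nu(x),\qquad A=\nabla^K\Phi(0).
\end{equation}
Thus $\Phi(\zeta)$ is the average output when the pre-activations of layer $l$ are shifted by $\zeta$. Let $\nabla_\perp$ be the gradient in the coordinates other than $j$, and let $a_r$ be the Frobenius norm of $\partial_j^{K-r}\nabla_\perp^r\Phi(0)$. The following lemma says that the pure derivative along $e_j$ is almost as large as a derivative of order $K$ can be.

\begin{lemma}\label{lem:deriv}
With probability $1-O(n^{-4})$,
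\[
a_r^2\le n^5\,r!\,(K-r)!\quad(0\le r\le K),\qquad\text{and}\qquad a_0^2\ge K!\,e^{-O(\log^2n)} .
\]
\end{lemma}
\begin{proof}
We write second moments as integrals over pairs $x,x'$ drawn from $\nu$, and apply Lemma~\ref{lem:hermite}. Derivatives of $G_l^\tau$ of order $K$ are bounded by $\sqrt{K!}\,\tau^{-K}$, so irregular pairs contribute negligibly, even in the norm $\|\cdot\|_*$. For a regular pair, $(qq')^{-K/2}\le2$ and $|c|\le5\Delta$. We bound each inner product of coefficients by the average of their squared norms.

We have $a_r^2=\sum_\beta\frac{r!(K-r)!}{\beta!}(\partial^\beta\Phi(0))^2$, where $|\beta|=K$ and $\beta_j=K-r$. In the resulting bound on $E[a_r^2]$, the squared norm of the coefficient with index $\gamma=\alpha+\beta$ is multiplied by
\[
2\,r!(K-r)!\,(5\Delta)^{|\gamma|-K}\sum_\beta\prod_i\binom{\gamma_i}{\beta_i}
\le2\,r!(K-r)!\,(5\Delta)^{|\gamma|-K}\binom{|\gamma|}{K}\le2\,r!(K-r)! .
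\]
Here we used Vandermonde's identity and $\binom{K+d}{K}\le(K+1)^d$. Since $\sum_\gamma\|G_{l,\gamma}(q)\|^2=1$, we get $E[a_r^2]\le3\,r!(K-r)!$. Markov's inequality gives the first claim.

Now let $R=\partial_j^K\Phi(0)$. In the same bound on $\|R\|_*^2$, only indices with $\gamma_j\ge K$ occur, and the multiplier is at most
\[
2K!\binom{\gamma_j}{K}(5\theta\Delta)^{|\gamma|-K}\le2K!\,5^{K-|\gamma|}\le2K!\,5^{\gamma_j-|\gamma|}.
\]
Lemma~\ref{lem:degree} gives $\|R\|_*^2\le5K!$. On the other hand, by~\eqref{eq:expand} and Lemma~\ref{lem:leak}, with $q=q(x)+\tau^2$,
\[
\|R\|\ge|E[\xi R]|=\sqrt{K!}\,\Big|\int q^{-K/2}E[\xi\,G_{l,Ke_j}(q)]\,d\nu(x)\Big|\ge\sqrt{K!}\,n^{-2}.
\]
By~\eqref{eq:norms}, Lemma~\ref{lem:anti} applies with $L=4\log n$, and this gives the second claim.
\end{proof}

\section{Learnability}
\label{sec:learn}

We recover the layers from the bottom up. Suppose that $W^{(1)},\dots,W^{(l-1)}$ are known, and write $W=W^{(l)}$, with columns $W_1,\dots,W_n$. We first show how to measure the tensor $A$ along these unknown columns. We then show that some of the measurements see only one neuron. Finally we use the residues to tell which ones. The parameters are
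\[
\delta=\frac{\eta}{10\log^2n},\quad K=2\big\lceil\delta^{-2}\log^3n\big\rceil,\quad N=\lceil\log^2n\rceil,\quad b=2(2K-1)N+2,\quad\tau=e^{-b^3}.
\]

\subsection{Measuring derivatives}

Fix a set $B$ of $b$ coordinates. Let $t=z^{(l-1)}$ and $\tilde\sigma=\sigma$ if $l\ge2$. If $l=1$, let $t=x^{(0)}$ and let $\tilde\sigma$ be the identity. In both cases the learner can compute $t$, and $x^{(l-1)}=\tilde\sigma(t)$. Let $\bar x$ be $x^{(l-1)}$ with its coordinates in $B$ replaced by $\tilde\sigma(0)$.

We use two test functions supported on $[-\tau,\tau]$. The first is $\chi=1/(2\tau)$. For $l\ge2$, the second is $\varphi(u)=-4s/\tau^2$ on $|u|\le\tau/2$ and $\varphi(u)=4s/\tau^2$ on the rest of the interval. It detects kinks, in the sense that
\begin{equation}\label{eq:kink}
\int\varphi(u)\,du=\int u\,\varphi(u)\,du=0,\qquad\int\sigma(u)\varphi(u)\,du=1 .
\end{equation}
For $l=1$ we take $\varphi(u)=\sgn(u)/\tau^2$. For $S\subseteq B$ with $|S|=K$, define
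\[
O_S=E_{x^{(0)}}\Big[f(x^{(0)})\prod_{i\in S}\varphi(t_i)\prod_{i\in B\setminus S}\chi(t_i)\Big],\qquad
M=E_{x^{(0)}}\Big[\prod_{i\in B}\chi(t_i)\Big].
\]
Up to scaling, $O_S$ is a correlation query. Let $\nu$ be the law of $\bar x$ conditioned on $|t_i|\le\tau$ for all $i\in B$, and define $A$ by~\eqref{eq:phi}. Both $M$ and $\nu$ depend only on the layers below $l$. (If $M=0$, choose $\nu$ arbitrarily.)

\begin{lemma}\label{lem:mass}
With probability $1-O(n^{-4})$, we have $e^{-O(b^2)}\le M\le n^2$, and $\nu$ is regular.
\end{lemma}
\begin{proof}
This is immediate for $l=1$. For $l\ge2$, Markov's inequality shows that the law of $x^{(l-2)}$ is regular, except with negligible probability over the layers below $l-1$. Fix these layers, and view $M$ as a function of $W^{(l-1)}$. Its mean is at least $3^{-b}$. Let $X(z)=\prod_{i\in B}\chi(z_i)$. By Lemma~\ref{lem:hermite},
\[
\sum_d\theta^{\min(d,d_0)}\|M_d\|^2\le o(1)+\sup_{|q-1|\le(h+1)\Delta}\ \sum_\alpha2^{-|\alpha|}X_\alpha(q)^2 .
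\]
The last sum is $E[X(\sqrt q\,g)X(\sqrt q\,g')]$ at correlation $1/2$. It is at most $1$, because $\int\chi=1$ and the bivariate Gaussian density involved is at most $1$. Markov's inequality now gives the upper bound on $M$, and Lemma~\ref{lem:anti} with $L=2b$ gives the lower bound.

The unconditioned law of $\bar x$ is also regular, except with negligible probability. We condition on an event of probability $(2\tau)^bM\ge e^{-\polylog\,n}$, and this preserves regularity.
\end{proof}

\begin{lemma}\label{lem:measure}
Let $I_S=Mn^{-K/2}A(W_i:i\in S)$. Then $E[(O_S-I_S)^2]\le\tau\,n^{O(b)}$.
\end{lemma}
\begin{proof}
Let $W_B$ be the matrix of columns in $B$. Then $I_S$ is the expectation over $x^{(0)}$ of $\prod_{i\in B}\chi(t_i)$ times the mixed derivative in $(u_i)_{i\in S}$, at $u=0$, of $G_l^\tau((W\bar x+W_Bu)/\sqrt n)$.

Write each of $E[O_S^2]$, $E[O_SI_S]$ and $E[I_S^2]$ using two independent inputs. Condition on $\bar x,\bar x'$, on $W_B$, and on the two vectors at layer $l-2$ if $l\ge2$. We may assume that both pairs are regular and that $\|W_i\|\le2\sqrt n$ for $i\in B$. Indeed, the integrands have second moments at most $e^{\polylog\,n}$, so the opposite event contributes negligibly.

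After this conditioning, the coordinates in $B$ of $(t,t')$ have a Gaussian density $p$ with covariance $I+o(1)$. They are independent of $W$ and the layers above it. Let
\[
\Gamma(\zeta,\zeta')=E\big[G_l(W\bar x/\sqrt n+\zeta)\,G_l(W\bar x'/\sqrt n+\zeta')\big],
\]
where the expectation is over the columns outside $B$ and the upper layers. This is a function bounded by $1$, convolved with a Gaussian of covariance $I+o(1)$. So its derivatives of order $k$ along unit vectors are at most $O(k)^{k/2}$. Consequently all partial derivatives of order $O(b)$ of
\[
\psi(t,u,t',u')=p(t,t')\,\Gamma(W_Bu/\sqrt n,\,W_Bu'/\sqrt n),\qquad t,u,t',u'\in\R^B,
\]
are at most $n^{O(b)}$. Using $G_l^\tau$ in place of $G_l$ averages $\Gamma$ over shifts of expected length at most $\tau\sqrt n$. That changes these derivatives by $\tau n^{O(b)}$, so we may ignore it.

Each of the three conditional expectations is now obtained from $\psi$ by applying one linear functional to each of the $2b$ pairs of variables $(t_i,u_i)$ and $(t_i',u_i')$. Write $\hat t=\tilde\sigma(t)-\tilde\sigma(0)$, and let $\omega$ be a function of one such pair. The functionals that come from $O_S$ and from $I_S$ are, respectively,
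\begin{align*}
&\textstyle\int\chi(t)\,\omega(t,\hat t)\,dt\quad\text{and}\quad\int\chi(t)\,\omega(t,0)\,dt&&\text{for }i\notin S,\\
&\textstyle\int\varphi(t)\,\omega(t,\hat t)\,dt\quad\text{and}\quad\int\chi(t)\,\partial_u\omega(t,0)\,dt&&\text{for }i\in S.
\end{align*}
By Taylor's theorem and~\eqref{eq:kink}, the first two equal $\omega(0,0)$ and the last two equal $\partial_u\omega(0,0)$, up to $O(\tau\|\omega\|_{C^2})$. (For $l=1$ the third also has the term $\partial_t\omega(0,0)$. This vanishes, because $p$ is then even in each variable.) In particular, each functional has norm $O(1)$ on $C^2$, and it commutes with derivatives in the other variables. Replacing the functionals by their limits one at a time, we see that all three expectations equal the same derivative of $\psi$ at $0$, up to $\tau n^{O(b)}$.
\end{proof}

Split $B$ into pairs, and for a pair $p=(i,i')$ put $D_p=W_i-W_{i'}$. The coordinates of $\bar x$ in $B$ are all equal, so $A$ depends on $W_B$ only through the sum of its columns. It follows that
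\begin{equation}\label{eq:indep}
\text{the vectors $D_p$ are i.i.d.\ $\mathcal N(0,2I_n)$ and are independent of $(M,A)$.}
\end{equation}
By multilinearity, for any $K$ distinct pairs, a signed sum of $2^K$ of the numbers $I_S$ equals
\begin{equation}\label{eq:reading}
Mn^{-K/2}A(D_{p_1},\dots,D_{p_K}).
\end{equation}
The same signed sum of the $O_S$ is our estimate of this quantity.

\subsection{Isolating a neuron}

Divide the $b/2$ pairs into $K-1$ groups of $N$ \emph{probe} pairs, $KN$ \emph{test} pairs, and one \emph{target} pair. A vector $D_p$ is almost orthogonal to $e_j$ even when its $j$th coordinate is at least $3$. Nevertheless, $K-1$ such vectors single out neuron $j$.

\begin{lemma}\label{lem:isolate}
Fix $j$, and a tensor $A$ that satisfies the bounds of Lemma~\ref{lem:deriv}. With probability $1-O(n^{-4})$ over the probes, one can choose a pair $p_k$ from each group so that the vector $V=A(D_{p_1},\dots,D_{p_{K-1}},\cdot)$ satisfies
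\[
1\le|V_j|\le n^{O(K)},\qquad\|V-V_je_j\|\le\delta|V_j| .
\]
\end{lemma}
\begin{proof}
For $D\sim\mathcal N(0,2I_n)$, let $\zeta$ have the law of $D/D_j$ given $D_j\ge3$. Then $\zeta=e_j+\epsilon g$, where $\epsilon=\sqrt2/D_j$ and $g$ is an independent standard Gaussian vector orthogonal to $e_j$. The number $\rho=E[\epsilon^2]$ is an absolute constant in $(0,1/4)$.

Let $\zeta_1,\dots,\zeta_{K-1}$ be independent copies of $\zeta$, and let $\tilde V=A(\zeta_1,\dots,\zeta_{K-1},\cdot)$. Put $T_r=\binom Kr\rho^ra_r^2$. The matrix $E[\zeta\zeta^T]$ is diagonal, with $1$ in position $j$ and $\rho$ elsewhere. Hence
\[
E[\tilde V_j^2]=\sum_r\Big(1-\frac rK\Big)T_r,\qquad E\|\tilde V-\tilde V_je_j\|^2=\frac1\rho\sum_r\frac rK\,T_r .
\]
By assumption, $T_r\le n^5K!\,4^{-r}$ and $T_0\ge K!\,e^{-O(\log^2n)}$. So the terms of $\sum_rrT_r$ beyond some $r=O(\log^2n)$ add up to less than $T_0$, and $\sum_rrT_r=O(\log^2n)\sum_rT_r$. By the choice of $K$, the random variable
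\[
Z=\tilde V_j^2-\delta^{-2}\|\tilde V-\tilde V_je_j\|^2
\]
has mean at least $\frac12\sum_rT_r\ge1$.

Next, every quadratic form $Q$ satisfies $Q(\zeta)\ge E[Q(\zeta)]$ with probability $\Omega(1)$. Indeed, $E[Q(\zeta)\mid\epsilon]$ is affine in $\epsilon^2$, and $\epsilon^2$ lies on either side of $\rho$ with constant probability. Given $\epsilon$, we have a polynomial of degree at most two in $g$. By hypercontractivity, it is at least its mean with constant probability.

We now choose the probes group by group. Given $\zeta_1,\dots,\zeta_{k-1}$, the conditional mean of $Z$ is a quadratic form in $\zeta_k$. So each pair $p$ in group $k$, independently and with probability $\Omega(1)$, has $D_{p,j}\ge3$ and does not decrease the conditional mean when we set $\zeta_k=D_p/D_{p,j}$. Every group contains such a pair, except with probability $Ke^{-\Omega(N)}$. At the end $Z\ge1$, and $V$ is $\tilde V$ times a number larger than $1$.

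The upper bound on $|V_j|$ follows from $\|A\|_F^2=\sum_r\binom Kra_r^2\le(K+1)n^5K!$ and from $\|D_p\|\le4\sqrt n$, which fails with negligible probability.
\end{proof}

\subsection{Recovering the network}

A \emph{candidate} consists of one probe pair from each group and a scale of the form $\pm(1+\delta)^k$, $k\in\Z$, with magnitude between $e^{-b^{5/2}}$ and $e^{b^{5/2}}$. There are at most $n^K$ candidates, and we fix an order on them. The \emph{reading} of a candidate at a test or target pair $p$ is its scale times our estimate of~\eqref{eq:reading}, with $p_K=p$.

Reserve two disjoint sets of $b-2$ coordinates in $\{2,\dots,n\}$, each divided into probe and test pairs. Put $\delta_1=\delta\log n$. The algorithm for layer $l$ is as follows.
\begin{enumerate}
\item For each $i\in\{2,\dots,n\}$, form $B$ from the target pair $(i,1)$ and a reserved set that avoids $i$. Estimate all the $O_S$ to within $\tau^{1/3}$.
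\item For each such $i$ and each neuron $j$, find the first candidate whose reading at every test pair $p$ is within $\delta_1$ of the set $D_{p,j}+\eta\Z$. This set is known from the residues. Let $r_{ji}$ be the reading of that candidate at the target pair. Put $r_{j1}=0$.
\item For all $i,j$, round $r_{ji}-\frac1n\sum_kr_{jk}$ to the nearest point of the known set $W_{ji}+\eta\Z$.
\end{enumerate}

\begin{lemma}\label{lem:read}
Fix $l$, $i$ and $j$, and run the algorithm with the true lower layers. With probability $1-O(n^{-4})$, step 2 finds a candidate and $|r_{ji}-(W_{ji}-W_{j1})|\le\eta/5$, whatever errors within the tolerance are made in step 1.
\end{lemma}
\begin{proof}
Consider first an ideal run, in which~\eqref{eq:reading} is known exactly. The readings of a candidate are then $U\cdot D_p$, for a vector $U$ determined by $M$, $A$, its probes and its scale. Condition on $M$, $A$ and all the probe vectors. By~\eqref{eq:indep}, for each candidate the errors $X_p=(U-e_j)\cdot D_p$ at the test and target pairs are independent $\mathcal N(0,2\|U-e_j\|^2)$ variables. The candidate passes test $p$ when $X_p$ is within $\delta_1$ of $\eta\Z$.

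\emph{Some candidate passes.} By Lemmas~\ref{lem:mass}, \ref{lem:deriv} and~\ref{lem:isolate}, with probability $1-O(n^{-4})$ some choice of probes gives a vector $V$ as in Lemma~\ref{lem:isolate}, with $|Mn^{-K/2}V_j|=e^{\pm O(b^2)}$. One of our scales then gives $1-\delta\le U_j\le1$, and so $\|U-e_j\|\le2\delta$. This candidate fails each test with probability $e^{-\Omega(\log^2n)}$.

\emph{No bad candidate passes.} Suppose $\|U-e_j\|\ge\delta_1$. Then $\Pr[|X_p|\le\delta_1]\le1/\sqrt\pi$. The density of $X_p$ decreases away from the origin. Comparing each of the other accepting intervals with the gap next to it on the side of the origin, we see that their total probability is $O(\delta_1/\eta)=o(1)$. So the probability that any such candidate passes all the tests is at most $n^K(3/5)^{KN}=o(n^{-4})$.

The selected candidate therefore has $\|U-e_j\|<\delta_1$. The selection does not involve the target pair. So the error at the target is at most $\delta_1\log n=\eta/10$, except with probability $e^{-\Omega(\log^2n)}$.

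\emph{The real run agrees with the ideal one.} By Lemma~\ref{lem:measure}, $|O_S-I_S|\le\tau^{1/3}$ for all $S$, except with probability $2^bn^{O(b)}\tau^{1/3}=o(n^{-4})$. Every real reading is then within $e^{b^{5/2}}2^{K+1}\tau^{1/3}\le\tau^{1/4}$ of the ideal one. By the same comparison of intervals, a centered Gaussian of any variance falls within $2\tau^{1/4}$ of $\pm\delta_1+\eta\Z$ with probability $O(\tau^{1/4}/\delta_1)$. A union bound over candidates and tests shows that, except with probability $o(n^{-4})$, no $X_p$ does so. Both runs then select the same candidate.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $h\le n^{1/6}$, let $\eta=(\log n)^{-\lambda}$ for a constant $\lambda\ge1$, and let the inputs be $\mathcal N(0,I_n)$. There is an algorithm that, given the weights modulo $\eta$, outputs $W^{(1)},\dots,W^{(h)}$ exactly, with probability $1-O(1/n)$ over the network. It runs in time
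\[
T=\exp\big(O(\eta^{-8}\log^{36}n)\big)=\exp(\polylog\,n)
\]
and accesses $f$ only through correlation queries of tolerance $1/T$. Given the residues and random examples $(x,f(x))$, one can find a network with error at most $\varepsilon$ in time $\mathrm{poly}(T,1/\varepsilon)$, with probability $1-O(1/n)$.
\end{theorem}
\begin{proof}
With probability $1-O(1/n)$, Lemma~\ref{lem:read} holds for all of the at most $hn^2$ triples $(l,i,j)$, and every row of every matrix has average $O(\log n/\sqrt n)$. Then, if the lower layers are correct, each number in step 3 is within $2\eta/5+o(\eta)<\eta/2$ of $W_{ji}$, and the rounding is exact. By induction all layers are correct.

The integrand of $O_S$ is at most $(4/\tau^2)^b=e^{O(b^4)}$ in absolute value, and $b=O(\eta^{-2}\log^9n)$. This gives the tolerance. The number of queries and the remaining work are $n^{O(b)}$. By Hoeffding's inequality, $\mathrm{poly}(T)$ examples suffice to answer the queries.

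Finally, $f$ is a halfspace in the known vector $x^{(h)}$. Draw $\mathrm{poly}(n,1/\varepsilon)$ fresh examples. Since $v$ is Gaussian and independent of their vectors $x^{(h)}$, all of them have normalized margin at least $1/\mathrm{poly}(n,1/\varepsilon)$ with probability $1-O(1/n)$. The perceptron algorithm then finds a consistent halfspace in polynomial time, and the VC bound shows that its error is at most $\varepsilon$.
\end{proof}

Before the rounding step, the algorithm uses very few residues for each neuron. They can be guessed.

\begin{corollary}\label{cor:list}
Without the residues, one can compute in time $\exp(\polylog\,n)$ a list of vectors that, with probability $1-O(1/n)$, contains an approximation to each row of $W^{(1)}$ with error at most $\eta/2$ in every coordinate.
\end{corollary}
\begin{proof}
For neuron $j$, step 2 uses only the numbers $D_{p,j}$ modulo $\eta$, for the $2KN$ test pairs in the two reserved sets. Enumerate these numbers to precision $\tau$, which gives $e^{O(b^4)}$ guesses. For each guess on which step 2 succeeds, output the unrounded vector of step 3. The proof of Lemma~\ref{lem:read} leaves room for the additional error $\tau$.
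\end{proof}

\section{On sign activations}
\label{sec:sign}

One might suspect that the residues, and not the leak, are responsible for Theorem~\ref{thm:main}. We show that the correlation bound of~\cite{DGKP} for sign networks persists when the residues are revealed.

\begin{theorem}\label{thm:sign}
Replace $\sigma$ by $\sgn$, and keep $h$, $\eta$ and the inputs as in Theorem~\ref{thm:main}. For almost every value of the residues, and every function $g$ with $|g|\le1$,
\[
E\big[\,E_x[f(x)g(x)]^2\ \big|\ \text{residues}\,\big]=O(\sqrt n)\,e^{-\Omega(h)} .
\]
\end{theorem}
\begin{proof}
Given the residues, the weights are independent discrete Gaussians with bounded third moments. By Poisson summation, their means and variances are within $e^{-\Omega(1/\eta^2)}\le n^{-2}$ of $0$ and $1$. For almost all residues, no pre-activation vanishes on $\{\pm1\}^n$, so the output is an odd function of $x^{(1)}$.

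Take $y,y'\in\{\pm1\}^n$ with cosine $|c|\le1/2$. By the bivariate Berry--Esseen theorem, each neuron of the next layer independently outputs the signs $(a,a')$ with probability
\[
\tfrac14\big(1+aa'\tfrac2\pi\arcsin c\big)+O(n^{-1/2}).
\]
So the next cosine $c'$ has $E|c'|\le\frac23|c|+O(n^{-1/2})$, and $|c'|>1/2$ with probability $e^{-\Omega(n)}$. In the same way, the first-layer images of two independent Gaussian inputs have $|c|\le1/2$, except with negligible probability. At a negligible cost in total variation, we condition each step on $|c'|\le1/2$.

Run this chain from $(y,y')$ and from $(y,-y')$, and let $J$ be $\sqrt n$ times the sum of the two absolute cosines. For a constant $C$, one step gives $E[J']\le\frac23J+C$. If $J\le6C$, the two next states have product laws whose factors are at squared Hellinger distance $O(1/n)$. They can then be coupled to agree with a constant probability $p>0$. Once the chains agree we keep them equal.

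As in the proof of Harris' theorem in~\cite{HM}, use a potential that is $1+pJ/(10C)$ while the chains differ and $0$ afterwards. If $J\le6C$, its next expectation is at most $1-p/2$. If $J>6C$, then $E[J']\le\frac56J$. In both cases the potential contracts by a constant factor. So the chains agree at the top layer except with probability $O(\sqrt n)e^{-\Omega(h)}$.

By oddness, the products of the two outputs in the two chains have opposite means. Hence $|E[f(x)f(x')]|=O(\sqrt n)e^{-\Omega(h)}$ for all but a negligible fraction of input pairs. Expanding the square finishes the proof.
\end{proof}

Under a fixed input distribution, statistical queries to a Boolean function reduce to correlation queries~\cite{BF}. By Theorem~\ref{thm:sign}, an oracle can answer $0$ to $T$ such queries of tolerance $1/T$, except with probability $O(T^3\sqrt n)e^{-\Omega(h)}$, and the learner's hypothesis is then almost uncorrelated with $f$. At depth $n^{1/6}$, and with the same side information, sign networks thus have SQ complexity $\exp(\Omega(n^{1/6}))$, while normalized ReLU networks are learned in quasi-polynomial time.

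\section{Conclusions}

Driving inputs to near-orthogonality is not enough to make a deep random network exponentially hard to learn. The normalized ReLU does so, yet the length of its activation vector carries every layer to the output. Rescaling each layer to unit length, as in~\cite{AAK}, removes exactly this channel.

Several questions remain. We would most like to remove the residues from Theorem~\ref{thm:main}, which appears to require refining the early layers to exponential precision as the later ones are found. We made no attempt to optimize the exponent in the running time, which is far too large to conflict with the experiments of~\cite{DGKP}, and we do not know whether polynomial time is possible. Our algorithm also does not cover Boolean inputs, or normalization by statistics computed separately for each neuron from the data.

\appendix
\section{Proof of Lemma~\ref{lem:anti}}

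We use two known inequalities. The first is a consequence of Borell's reverse hypercontractivity~\cite{Borell}. If $\omega,\tilde\omega$ are standard Gaussian vectors with correlation in $[0,1/2]$, then for all measurable sets $\mathcal A,\mathcal Z$,
\begin{equation}\label{eq:borell}
\Pr[\omega\in\mathcal A,\ \tilde\omega\in\mathcal Z]\ge\Pr[\mathcal A]^2\Pr[\mathcal Z]^2 .
\end{equation}
The second is due to Kovrijkine~\cite[Lemma~1]{Kov}. Let $F$ be analytic on the disc $|z|<5$ with $|F(0)|\ge1$, let $J\ni0$ be a real interval of length $1$, and let $\mathcal E\subseteq J$ have positive measure. Then, for an absolute constant $C_0$,
\begin{equation}\label{eq:kov}
\sup_J|F|\le\big(C_0/|\mathcal E|\big)^{\log_2\max_{|z|\le4}|F(z)|}\,\sup_{\mathcal E}|F| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Normalize so that $\|R\|=1$, and let $P=\sum_{d\le d_0}R_d$. Then $\|R-P\|\le e^L\theta^{-d_0/2}=e^{-n^{\Omega(1)}}$. By Markov's inequality, it suffices to prove the following: if $\mathcal Z=\{|P|\le\epsilon\}$ has probability at least $e^{-L}$, then $\epsilon\ge e^{-O(L^2)}$.

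We have $\|P_d\|\le e^L\theta^{-d/2}$, so hypercontractivity gives $\|P\|_{2.1}\le\sum_d1.1^{d/2}\|P_d\|=O(e^L)$. Let $\mathcal A=\{|P|\ge1/2\}$. Since $E[P^21_{\mathcal A}]\ge1/2$, H\"older's inequality gives $\Pr[\mathcal A]\ge e^{-O(L)}$.

Let $\omega,\omega'$ be independent standard Gaussian vectors, and put $\omega_\phi=\omega\cos\phi+\omega'\sin\phi$ and $F(\phi)=P(\omega_\phi)$. Apply~\eqref{eq:borell} to $\omega$ and $\omega_\phi$, and integrate over $\phi\in[\pi/3,\pi/2]$. It follows that, with probability at least $e^{-O(L)}$,
\begin{equation}\label{eq:event}
|F(0)|\ge1/2\qquad\text{and}\qquad\big|\{\phi\in[0,\pi/2]:|F(\phi)|\le\epsilon\}\big|\ge e^{-O(L)} .
\end{equation}

Each $P_d(\omega_\phi)$ is a trigonometric polynomial of degree at most $d$. Its maximum is at most $\sqrt{2d+1}$ times its root mean square over $\phi$, and so has expectation at most $\sqrt{2d+1}\,\|P_d\|$. Hence
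\[
Y=\sum_d\theta^{d/4}\max_{\phi\in\R}|P_d(\omega_\phi)|
\]
has mean $O(e^L)$. By Markov's inequality there is an outcome in which~\eqref{eq:event} holds and $Y\le e^{O(L)}$. Fix it. A trigonometric polynomial of degree $d$ is at most $e^{d|\mathrm{Im}\,\phi|}$ times its maximum on the real line. So $F$ is entire, and $|F|\le Y$ on the strip $|\mathrm{Im}\,\phi|\le4w$, where $w=(\log\theta)/16$.

For a set $\mathcal E$ of reals, let $u(\mathcal E)=\log(Y/\sup_{\mathcal E}|F|)$. Let $J$ be an interval of length $w$. Rescale~\eqref{eq:kov} and center it at a point where $|F|$ attains its maximum on $J$. This gives
\[
u(\mathcal E)\le u(J)\big(1+\log_2(C_0w/|\mathcal E|)\big)\qquad\text{for }\mathcal E\subseteq J .
\]
Cover $[0,\pi/2]$ by $O(1)$ such intervals $J_0\ni0,J_1,\dots$, each overlapping the previous one in half its length. We have $u(J_0)\le\log(2Y)=O(L)$, and $u(J_{k+1})\le u(J_k\cap J_{k+1})=O(u(J_k))$. So $u(J_k)=O(L)$ for all $k$. By~\eqref{eq:event}, some $J_k$ contains a set of measure $e^{-O(L)}$ on which $|F|\le\epsilon$. Therefore $\log(Y/\epsilon)=O(L^2)$. Since $Y\ge1/2$, we conclude that $\epsilon\ge e^{-O(L^2)}$.
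\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AAK} N.~Agarwal, P.~Awasthi, and S.~Kale. A deep conditioning treatment of neural networks. In \emph{ALT}, 2021. arXiv:2002.01523.

\bibitem{ABGM} S.~Arora, A.~Bhaskara, R.~Ge, and T.~Ma. Provable bounds for learning some deep representations. In \emph{ICML}, 2014.

\bibitem{Borell} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180:225--234, 1982.

\bibitem{BF} N.~Bshouty and V.~Feldman. On using extended statistical queries to avoid membership queries. \emph{JMLR}, 2:359--395, 2002.

\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.

\bibitem{CLPW} D.~Card, D.~Lee, Z.~Pei, and A.~Weber. Inference on causal effects in a generalized regression kink design. \emph{Econometrica}, 83:2453--2483, 2015.

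\bibitem{CJM} N.~Carlini, M.~Jagielski, and I.~Mironov. Cryptanalytic extraction of neural network models. In \emph{CRYPTO}, 2020.

\bibitem{CKM} S.~Chen, A.~Klivans, and R.~Meka. Learning deep ReLU networks is fixed-parameter tractable. In \emph{FOCS}, 2021.

\bibitem{Quant} Cryptanalytic extraction of deeper quantized neural networks beyond float64. arXiv:2612.07540, 2026.

\bibitem{Daniely} A.~Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

\bibitem{DFS} A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In \emph{NIPS}, 2016.

\bibitem{DSV} A.~Daniely, N.~Srebro, and G.~Vardi. Most neural networks are almost learnable. In \emph{NeurIPS}, 2023. arXiv:2305.16508.

\bibitem{DGKP} A.~Das, S.~Gollapudi, R.~Kumar, and R.~Panigrahy. On the learnability of deep random networks. arXiv:1904.03866, 2019.

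\bibitem{DA} J.~Dunbar and S.~Aaronson. Wide neural networks as a baseline for the computational no-coincidence conjecture. arXiv:2510.06527, 2025.

\bibitem{GP} S.~Goel and R.~Panigrahy. Recovering the lowest layer of deep networks with high threshold activations. arXiv:1903.09231, 2019.

\bibitem{HM} M.~Hairer and J.~Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 2011.

\bibitem{JSA} M.~Janzamin, H.~Sedghi, and A.~Anandkumar. Beating the perils of non-convexity: Guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.

\bibitem{Kov} O.~Kovrijkine. Some results related to the Logvinenko--Sereda theorem. \emph{Proc. Amer. Math. Soc.}, 129:3037--3047, 2001.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. In \emph{NIPS}, 2016.

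\bibitem{RDKL} Y.~Ren, Y.~Dandi, F.~Krzakala, and J.~D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.

\end{thebibliography}

\end{document}
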